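\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dtop}{\dim^{\mathrm{top}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Vanishing ideals and dimension]{Vanishing ideals and the dimension of semialgebraic sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sekiguchi, Takenawa and Waki characterized, by a dimension condition on
each prime component, the ideals which equal the vanishing ideal of their
real zeros in a given semialgebraic set. We give a short, self-contained
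proof. Both implications come from one linear dependence among the powers
of a polynomial, together with the implicit function theorem. The simple
point criterion for real ideals is derived as a complement.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial optimization problem has the form
\begin{equation}\label{pop}
\begin{aligned}
\text{minimize }& f(x)\\
\text{subject to }& g_1(x)\geq0,\ \dots,\ g_\ell(x)\geq 0,\quad
h_1(x)=\dots=h_m(x)=0,
\end{aligned}
\end{equation}
with data in $\R[x]=\R[x_1,\dots,x_n]$. The method of Lasserre
\cite{Lasserre} and Parrilo \cite{Parrilo} approximates it by pairs of
mutually dual semidefinite programs. Marshall \cite{Marshall03} related
the absence of a duality gap to the ideal $\cI(K)$ of polynomials vanishing
on the feasible set $K$. This led Sekiguchi, Takenawa and Waki \cite{STW}
to ask when $\cI(K)$ is generated by the equality constraints. Their main
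theorem, Theorem~\ref{main} below, answers the question in terms of
dimension.

The proof in \cite{STW} decomposes prime ideals over $\C$, establishes the
simple point criterion with the help of a lemma of Dubois and Efroymson
\cite{DE}, and uses generic points. Three other routes are available from
the literature. First, the theorem follows quickly from the equality of the
geometric and algebraic dimensions of a semialgebraic set
\cite[Section~2.8]{BCR}. That equality contains the whole difficulty, and
its proof rests on cylindrical decomposition. Second, one can use the
theory of nonsingular points; see Whitney \cite{Whitney},
\cite[Section~3.3]{BCR} and \cite[Theorem~12.6.1]{Marshall08}. One must then
prove that the generic rank of a prime ideal is its codimension, and that
this many equations with independent gradients define its variety locally.
Third, one can use the primitive element theorem to pass to a birationally
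equivalent hypersurface, as Baldi and Mourrain \cite[Section~5]{BM} do to
test reality. This requires a rational inverse map, and the transport of
points and sign conditions outside exceptional sets.

The proof given here is closest to the third route, but it needs no
primitive element and no birational map. It also avoids cylindrical
decomposition, the Tarski--Seidenberg principle, local rings, complex
varieties and every form of the Nullstellensatz. We keep the given
coordinates and take one equation for each dependent variable. The Jacobian
of these equations with respect to the dependent variables is diagonal.
Their zero set is usually too large, but a relation $g^r(c+gq)=0$, obtained
by linear algebra, removes the excess. The same relation proves the
converse.

The ingredients are classical. Isolating the lowest coefficient of an
algebraic relation is the usual way to show that a proper subvariety has
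smaller dimension \cite[Chapter~I, Section~6]{Shafarevich}. Relations of the
above shape underlie the description of Krull dimension by Coquand and
Lombardi \cite{CL}. Separate equations for the dependent coordinates occur
in the local parametrization of analytic sets \cite[Chapter~III]{GR}. Our
contribution is the observation that this one relation, applied to an ideal
which need not be prime, is enough for the theorem.

Section~2 states the theorem and Section~3 contains its complete proof.
Section~4, on which that proof does not depend, treats the rank criteria of
\cite{STW}.

\section{Duality and the dimension condition}

Write $\cV(I)$ for the set of zeros in $\R^n$ of an ideal $I\subset\R[x]$.
The feasible set of \eqref{pop} is $K=S\cap\cV(I)$, where $S$ is given by
the inequalities and $I=\langle h_1,\dots,h_m\rangle$. The hypothesis used
in \cite{STW} to study duality is $\cI(K)=I$, and it is characterized as
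follows.

\begin{theorem}[Theorem~2.2 of \cite{STW}]\label{main}
Suppose that $I=I_1\cap\dots\cap I_s$, where $I_1,\dots,I_s$ are prime
ideals of $\R[x]$, none of which contains another. For every semialgebraic
set $S\subset\R^n$, these two statements are equivalent:
\begin{enumerate}
\item $\cI(S\cap\cV(I))=I$;
\item $\dtop(S\cap\cV(I_t))=\dim I_t$ for $t=1,\dots,s$.
\end{enumerate}
\end{theorem}

The two dimensions are defined at the start of Section~3. The set $S$ need
not be basic or closed, and its interior may be empty. The assumption on $I$
says only that $I$ is radical, which is necessary for (1).

\begin{remark}
The application to duality \cite[Proposition~2.1]{STW} is a separate
statement, which we neither use nor reprove. At a fixed relaxation order it
depends on the generators as well as on the ideal. For instance, let $n=1$,
$\ell=0$, $h_1=x^2$ and $h_2=x+x^3$, so that $I=\langle x\rangle=\cI(K)$.
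For $f=x$, the relaxation of degree $2$ maximizes $\lambda$ subject to
$x-\lambda$ being a sum of squares plus a real multiple of $x^2$. This holds
exactly when $\lambda<0$, so the supremum is not attained.
\end{remark}

\section{Prime ideals and semialgebraic sets}

A set $K\subset\R^n$ is semialgebraic if there is a finite set
$G\subset\R[x]$ such that the signs ($+$, $0$ or $-$) of the values $g(a)$,
$g\in G$, determine whether $a\in K$. Its topological dimension $\dtop K$ is
the largest dimension of a nonempty $C^1$ submanifold of $\R^n$ contained in
$K$, with $\dtop\emptyset=-1$. Remark~\ref{otherdim} shows that the other
usual definitions give the same theorem.

We call a tuple $u$ of distinct variables \emph{independent modulo} an ideal
$J$ if $J\cap\R[u]=\{0\}$. For a prime ideal $P$, the dimension $\dim P$ is
the transcendence degree of $\R[x]/P$ over $\R$, that is, the largest length
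of a tuple independent modulo $P$. We renumber the variables freely and
write $\partial_j=\partial/\partial x_j$.

We begin with the relation on which both implications rest.

\begin{lemma}\label{relation}
Let $u=(x_1,\dots,x_d)$, and let $J\subset\R[x]$ be an ideal containing a
nonzero polynomial $p_j\in\R[u,x_j]$ for each $j>d$. Then every $g\in\R[x]$
satisfies
\begin{equation}\label{key}
g^r(c+gq)\in J
\end{equation}
for some integer $r\geq0$, some $q\in\R[x]$ and some nonzero $c\in\R[u]$.
\end{lemma}

\begin{proof}
Division by the $p_j$ shows that
$\R(u)[x_{d+1},\dots,x_n]/\langle p_{d+1},\dots,p_n\rangle$ is spanned over
the field $\R(u)$ by finitely many monomials. So the powers of $g$ are
linearly dependent in it. Clearing denominators gives
$c_rg^r+c_{r+1}g^{r+1}+\dots+c_eg^e\in J$ with $c_i\in\R[u]$ and $c_r\neq0$.
Now factor out $g^r$.
\end{proof}

\begin{lemma}\label{projection}
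If $K\subset\R^n$ contains a nonempty $C^1$ submanifold of dimension $e$,
then some $e$ variables are independent modulo $\cI(K)$. In particular,
$\dtop K\leq\dim P$ whenever $P$ is prime and $K\subset\cV(P)$.
\end{lemma}

\begin{proof}
At a point of the submanifold, some coordinate projection $\R^n\to\R^e$ is
bijective on the tangent space. By the inverse function theorem, the image
of $K$ contains a nonempty open set, and no nonzero polynomial vanishes on
such a set. The last assertion follows from $P\subset\cI(K)$.
\end{proof}

The next proposition is the theorem for a prime ideal.

\begin{proposition}\label{prime}
Let $P$ be a prime ideal of dimension $d$, and let $K\subset\cV(P)$ be
semialgebraic. Then $\cI(K)=P$ if and only if $\dtop K=d$.
\end{proposition}

\begin{proof}
Assume $\dtop K=d$. By Lemma~\ref{projection}, we may take
$u=(x_1,\dots,x_d)$ independent modulo $\cI(K)$. No $d+1$ variables are
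independent modulo $P$, so Lemma~\ref{relation} applies with $J=P$. Let
$g\in\cI(K)$. The factor $c+gq$ in \eqref{key} agrees with $c$ on $K$.
Hence it lies outside $\cI(K)$, and therefore outside $P$. Since $P$ is
prime, $g\in P$. Thus $\cI(K)=P$.

Conversely, assume $\cI(K)=P$, and take $u=(x_1,\dots,x_d)$ independent
modulo $P$. For each $j>d$, choose a nonzero $p_j\in P\cap\R[u,x_j]$ of
least degree in $x_j$. This degree is positive because $u$ is independent,
so $\partial_jp_j\notin P$ by minimality. Put
$J=\langle p_{d+1},\dots,p_n\rangle\subset P$.

Let $G$ be a finite set of polynomials whose signs determine $K$. For
$g\in G$ define
\[
w_g=\begin{cases}
g&\text{if } g\notin P,\\
c+gq,\ \text{taken from \eqref{key} for the ideal } J,&\text{if } g\in P.
\end{cases}
\]
In the second case $w_g\equiv c\not\equiv0$ modulo $P$. So no factor of
\[
w=\prod_{j>d}\partial_jp_j\cdot\prod_{g\in G}w_g
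\]
belongs to the prime ideal $P=\cI(K)$, and there is a point $a\in K$ with
$w(a)\neq0$. Choose an open ball $B$ around $a$ on which each of these
factors keeps its sign, and set $N=\cV(J)\cap B$.

The set $N$ contains $a$. It is an analytic submanifold of dimension $d$ by
the implicit function theorem, since the matrix $(\partial_ip_j)_{i,j>d}$ is
diagonal and invertible on $B$. Moreover, every $g\in G$ has constant sign
on $N$. For $g\notin P$ this is the choice of $B$. For $g\in P$ we have
$g^rw_g=0$ and $w_g\neq0$ on $N$, so $g=0$ there. Since $a\in K$, it follows
that $N\subset K$. Thus $\dtop K\geq d$, and Lemma~\ref{projection} gives
equality.
\end{proof}

\begin{example}
Let $P=\langle y^2-x,\,y-z\rangle$ and $u=x$. Then
$J=\langle y^2-x,\,z^2-x\rangle$, and $\cV(J)$ consists of the parabola
$\cV(P)=\{(t^2,t,t)\}$ and a second parabola $\{(t^2,t,-t)\}$. For $g=y-z$,
relation \eqref{key} reads $g(g^2-4x)\in J$. The condition
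$w_g=g^2-4x\neq0$ removes exactly the second parabola.
\end{example}

It remains to separate the components.

\begin{proof}[Proof of Theorem~\ref{main}]
The sets $K_t=S\cap\cV(I_t)$ are semialgebraic, because the $I_t$ are
finitely generated. Their union is $K=S\cap\cV(I)$, so
\[
\cI(K)=\cI(K_1)\cap\dots\cap\cI(K_s),\qquad I_t\subset\cI(K_t).
\]
By Proposition~\ref{prime}, statement (2) means that $\cI(K_t)=I_t$ for all
$t$, and this implies (1). Conversely, assume (1). The prime ideal $I_t$
contains the intersection above, so it contains some $\cI(K_{t'})$. Then
$I_{t'}\subset\cI(K_{t'})\subset I_t$, which forces $t'=t$ and
$\cI(K_t)=I_t$.
\end{proof}

\begin{remark}
The proof uses neither compactness nor connectedness. It is therefore valid
over every real closed field, with semialgebraic manifolds and the
semialgebraic inverse and implicit function theorems
\cite[Section~2.9]{BCR}.
\end{remark}

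\begin{remark}\label{otherdim}
The theorem does not depend on how topological dimension is defined. Since
$K\subset\cV(J)$, the second half of the proof of Proposition~\ref{prime}
actually gives $K\cap B=N$, and it does so at every $a\in K$ with
$w(a)\neq0$. Hence one may count only manifolds which are open in $K$.

It also follows that every semialgebraic set is a finite union of analytic
submanifolds. Otherwise take a counterexample $K$, necessarily nonempty,
with $\cI(K)$ maximal among counterexamples. If $\cI(K)$ is not prime, then
$K=(K\cap\{h=0\})\cup(K\cap\{h'=0\})$ for some $h,h'\notin\cI(K)$. If it is
prime, then $K$ is the union of the manifold $K\cap\{w\neq0\}$ and the set
$K\cap\{w=0\}$. Each piece cut out by an equation has a strictly larger
vanishing ideal, so both cases give a contradiction.

Consequently $K$ is a countable union of compact cells of dimension at most
$\dtop K$. Covering dimension of separable metric spaces is monotone, equals
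$e$ on an $e$-cell, and is at most $e$ on a countable union of closed sets
of dimension at most $e$ \cite{HW}. So $\dtop K$ is the covering dimension
of $K$, and also the largest dimension of a topological manifold contained
in $K$.
\end{remark}

\section{Simple points for testing the condition}

Let $P$ be a prime ideal of dimension $d$. It is called real if
$\cI(\cV(P))=P$. Proposition~\ref{prime} with $K=\cV(P)$ is the dimension
criterion for reality \cite[Theorem~3.12]{STW}. We now derive the criterion
in terms of $\rank_aP$, the dimension of the span of the gradients
$\nabla g(a)$, $g\in P$, at a point $a\in\cV(P)$.

Choose $u$, $p_j$ and $J$ as in the second half of the proof of
Proposition~\ref{prime}; these choices involve only $P$. Put
$\delta=\prod_{j>d}\partial_jp_j\notin P$. The following lemma uses the
familiar argument that a derivation preserving an ideal preserves its
minimal primes (cf.\ Seidenberg \cite{Seidenberg}).

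\begin{lemma}\label{minors}
Every minor of order $n-d+1$ of a Jacobian matrix of elements of $P$ belongs
to $P$.
\end{lemma}

\begin{proof}
For $i\leq d$, the polynomial vector field
\[
X_i=\delta\,\partial_i-\sum_{j>d}\frac{\delta}{\partial_jp_j}\,
(\partial_ip_j)\,\partial_j
\]
annihilates every $p_j$, so $X_iJ\subset J$. Let $g\in P$. By
Lemma~\ref{relation}, $g^rv\in J$ for some $v=c+gq\notin P$, and $r\geq1$
because $J\subset P$. Leibniz's rule gives
\[
X_i^r(g^rv)\equiv r!\,(X_ig)^r\,v\pmod g,
\]
and hence $X_ig\in P$. Over the fraction field of $\R[x]/P$, the Jacobian
matrix therefore annihilates the coefficient vectors of $X_1,\dots,X_d$.
These are linearly independent because $\delta\notin P$, so the matrix has
rank at most $n-d$ over that field.
\end{proof}

\begin{theorem}\label{simple}
Let $U\subset\R^n$ be open. Then $\cI(U\cap\cV(P))=P$ if and only if
$\rank_aP=n-d$ for some $a\in U\cap\cV(P)$.
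\end{theorem}

\begin{proof}
If $\cI(U\cap\cV(P))=P$, choose $a\in U\cap\cV(P)$ with $\delta(a)\neq0$.
The $n-d$ gradients $\nabla p_j(a)$ are linearly independent, so
$\rank_aP=n-d$ by Lemma~\ref{minors}.

For the converse we use a classical Taylor series argument. Take
$f_1,\dots,f_{n-d}\in P$ with independent gradients at $a$. Add linear forms
$y_1,\dots,y_d$ so that the Jacobian determinant $\Delta$ of
$(y_1,\dots,y_d,f_1,\dots,f_{n-d})$ is nonzero at $a$. In these local
analytic coordinates, Cramer's rule gives
$\partial g/\partial y_i=\Delta_i(g)/\Delta$, where $\Delta_i(g)$ is the same
determinant with $g$ in place of $y_i$. For $g\in P$, Laplace expansion and
Lemma~\ref{minors} show that $\Delta_i(g)\in P$. Thus the set of functions
$g/\Delta^e$, with $g\in P$ and $e\geq0$, is stable under each
$\partial/\partial y_i$. All these functions vanish at $a$.

Let $B\subset U$ be a ball around $a$ inside the coordinate neighborhood,
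and let $N$ be the connected component through $a$ of the $d$-dimensional
manifold $B\cap\{f_1=\dots=f_{n-d}=0\}$. The restriction to $N$ of any
$g\in P$ has zero Taylor series at $a$, so it vanishes. Hence
$N\subset B\cap\cV(P)$. Lemma~\ref{projection} and Proposition~\ref{prime}
now give $\cI(B\cap\cV(P))=P$, and therefore $\cI(U\cap\cV(P))=P$.
\end{proof}

The case $U=\R^n$ is the simple point criterion
\cite[Theorem~12.6.1]{Marshall08}. Taking for $U$ the interior of $S$, and
separating the components as in the proof of Theorem~\ref{main}, gives the
rank condition of \cite[Theorem~3.13]{STW}.

\end{document}
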